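\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}

\title{Near-Optimal Splicing of Data Partitioned Particle Estimates\\ for Mixing Motion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many particles are needed to fuse $M$ estimates, each made of exact draws given one observation of a Markov trajectory, into a draw from the posterior of the whole trajectory. Error is measured in total variation and averaged over data from the model. For motion models with computable positive densities and a local Doeblin mixing property, we give a splicing method that evaluates no likelihood. Whatever the likelihoods are, it matches the error of the best rule that selects each state from that epoch's particles, up to a constant factor and an additive $1/M$, using $O(\log^4M)$ times as many particles. For stationary Gaussian autoregressions with nonsingular noise, the number of particles per estimate needed for the worst sensors is $M^{\gamma_*+o(1)}$. Here $\gamma_*=2\rho\sqrt{1-\rho^2}$ if $\rho^2\le1/2$ and $\gamma_*=1$ otherwise, where $\rho>0$ is the largest canonical correlation between a state and its two neighbors. The lower bound holds for every procedure that learns about the sensors through the data, the particles, and any prescribed number of likelihood evaluations.
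\end{abstract}

\section{Introduction}

A fusion center often receives particles that have each been conditioned on only part of the data. Miller, Schneider, Corcoran and Bernstein~\cite{miller} fuse such estimates by \emph{cross-pollination}, which weights every particle by the likelihoods it has not seen and then pools and resamples. With $M$ estimates of $N$ particles, and likelihoods bounded above and below, they bound the error of the batch method by $C_M/\sqrt N$. The constant is exponential in $M$. In their tracking example each observation has its own estimate, so $M$ is the length of the track.

A familiar remedy is to recombine states across epochs, as in independent particle filters~\cite{lin}, embedded hidden Markov models~\cite{neal}, product-form estimators~\cite{kuntz} and de-sequentialized smoothers~\cite{corenflos}. When weights are bounded above and below, order $M$ particles suffice for rejection sampling of a whole path~\cite{ers}. Under strong mixing assumptions, conditional backward sampling needs only order $\log M$ sweeps~\cite{karjalainen}. These assumptions fail even for a Gaussian autoregression observed in Gaussian noise. In the other direction, Golowich et al.~\cite{golowich} show in a different oracle model that myopic particle filters need a growing number of particles.

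We determine how far the particle count can be reduced when there is one observation per estimate, the model is correct, and the motion model has computable positive densities and mixes. Our method, \emph{crossover splicing}, is within logarithmic factors of the best selection rule for every choice of likelihoods. For stationary Gaussian motion we find the exact polynomial order in two cases: linear Gaussian sensors, among selection rules, and the worst sensors, among all procedures with a bounded number of likelihood evaluations. For a scalar autoregression the worst case is sublinear in $M$ when the coefficient is below $1/\sqrt3$ in absolute value, and is $M^{1+o(1)}$ from there on. We know of no earlier matching bounds of these kinds.

\section{Method}

\subsection{Objective, Set-Up, and Requirements}

Let $\bth=(x_1,\ldots,x_M)$ be a Markov chain on a standard Borel space, with prior marginals $p_t$. The observations $D=(y_1,\ldots,y_M)$ are independent given $\bth$, and $y_t$ has likelihood $g_t(x_t)$. Sensor $t$ supplies particles from
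\[
q_t=P(x_t\in\cdot\mid y_t)\propto g_t\,p_t .
\]
For a set of epochs $A$ we write $q_A=\bigotimes_{t\in A}q_t$. For an interval $W$ we write $\pi_W=P(x_W\in\cdot\mid y_W)$. The target is $\pi=\pi_{[1,M]}$.

The likelihoods need not be bounded, positive, smooth, or the same at each epoch. We have three requirements.
\begin{enumerate}
\item[(R1)] The data come from the model. Given the data, all particles are independent exact draws.
\item[(R2)] The pair $(x_{t-1},x_t)$ has a finite positive density $c_t$ with respect to $p_{t-1}\otimes p_t$, and $c_t$ can be evaluated. It is the transition density divided by the density of $p_t$.
\item[(R3)] There are sets $\mathcal C_t$ and constants $\kappa\in(0,1)$ and $B,\beta>0$ such that $\kappa\le c_t\le\kappa^{-1}$ on $\mathcal C_{t-1}\times\mathcal C_t$. In any $L$ consecutive epochs, the prior probability that $x_t\notin\mathcal C_t$ more than $L/10$ times is at most $Be^{-\beta L}$.
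\end{enumerate}
Requirement (R3) is a local Doeblin condition of the kind used in filter stability~\cite{douc}. It involves only the prior. Bayes' rule gives
\begin{equation}\label{eq:post}
\pi_W(dx_W)\propto c(x_W)\,q_W(dx_W),\qquad c(x_W)=\prod_{t:\ t-1,\,t\in W}c_t(x_{t-1},x_t).
\end{equation}

Let $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$. The error of a procedure that returns a trajectory $\hat\bth$ is
\[
\err=\E\,\big\|P(\hat\bth\in\cdot\mid D)-\pi\big\|.
\]
This is also the total variation distance between the laws of $(D,\hat\bth)$ and $(D,\bth)$. It is closely tied to the distance $d(\mu,\pi)=\sup_{|f|\le1}(\E[|\mu(f)-\pi(f)|^2\mid D])^{1/2}$ used in~\cite{miller}. If $\hat\bth$ is drawn from a random probability measure $\mu$, then Jensen's inequality gives $\E\,d(\mu,\pi)\ge2\err$. If $\mu$ is the empirical measure of $k$ independent runs, then splitting bias from variance gives $\E\,d(\mu,\pi)\le2\err+k^{-1/2}$.

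A \emph{selection rule} receives $N$ particles from each $q_t$ and returns a trajectory whose $t$th state is one of the particles of sensor $t$. It may use the data, full knowledge of the model, randomness, and unlimited computation. We write $\varepsilon^*(N)$ for the infimum of the error over selection rules.

\subsection{Measure Theoretic Description of Splicing}

Fix integers $10\le L<M$ and $m\ge1$. We cover the epochs by the windows
\[
W_i=\big((i-1)L,\,(i+1)L\big]\cap[1,M]\qquad(i=1,\ldots,\lceil M/L\rceil-1).
\]
Consecutive windows share $L$ epochs. The method draws a path on each window and then joins the paths.

\emph{Drawing on a window.} A \emph{grid} on $W$ consists of $m$ unused particles from each $q_t$, $t\in W$. Its weight is the sum of $c(x_W)$ over the $m^{|W|}$ paths through it. We form $L$ grids and let $T_1<\cdots<T_L$ be the first arrival times of a unit rate Poisson process. We keep the grid $i$ that minimizes $T_i$ divided by its weight. From that grid we draw a path with probability proportional to $c(x_W)$. We call this step the \emph{race}.

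\emph{Joining two paths.} Suppose the paths $(x^-,u)$ and $(u',x^+)$ live on intervals $I$ and $I'$, with $u$ and $u'$ their parts on the overlap $O=I\cap I'$. For each $t\in O$ other than the first, define $a_t\in(0,1)$ by
\begin{equation}\label{eq:odds}
\frac{a_t}{1-a_t}=\frac{c_t(u_{t-1},u'_t)\,c_t(u'_{t-1},u_t)}{c_t(u_{t-1},u_t)\,c_t(u'_{t-1},u'_t)}.
\end{equation}
Draw independent Bernoulli variables $e_t$ with means $a_t$, conditioned on their sum being odd. The new path follows $x^-$ and enters the overlap on $u$. It changes strand on each step $t-1\to t$ with $e_t=1$. It therefore leaves the overlap on $u'$, and continues with $x^+$. We call this step the \emph{crossover}.

Joining the windows from left to right gives $\hat\bth$. The method uses at most $2Lm$ particles per sensor and $O(MLm^2)$ operations, and it never evaluates a likelihood. Theorem~\ref{thm:oracle} shows that with $128L^4N$ particles per sensor,
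\begin{equation}\label{eq:oracle}
\err\le18\,\varepsilon^*(N)+C_0Me^{-c_0L},
\end{equation}
where $C_0,c_0>0$ depend only on the constants in (R3). For large $M$, a choice $L=O(\log M)$ makes the last term at most $1/M$. Appendix~\ref{sec:code} has pseudo-code.

\subsection{Relation to Importance Sampling and Spread Measures}

Importance sampling needs about as many particles as the typical value of the density ratio under the target~\cite{chatterjee}. For splicing there is one such condition for each set of epochs $A$, since $N$ particles per epoch offer $N^{|A|}$ choices of $x_A$. These conditions are a continuous version of the \emph{spread} condition in the theory of thresholds, where necessary first moment conditions are sufficient up to a logarithm~\cite{fknp}. That theory gives the existence of a covered object. Here we need an efficient sampler that does not know the density ratios.

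The grid weight is a product-form estimator~\cite{kuntz}, and whole grids are used as proposals in~\cite{ers}. The race is a truncation of the Poisson process sampler of~\cite{maddison,li}. Crossover moves appear in evolutionary Monte Carlo~\cite{liang}, and swaps between two copies of a Gibbs measure are a standard proof device~\cite{sheffield}. Our use of an odd number of swaps joins posteriors on different intervals. It lets us sample each window without conditioning on a boundary state, so that the same quantity controls the upper and lower bounds.

\section{Applications}

\subsection{Set-up}

We apply the method to a stationary Gaussian autoregression in $\mathbb R^n$ with nonsingular noise. After a linear change of coordinates it takes the form
\begin{equation}\label{eq:ar}
x_t\sim\mathcal N(0,I),\qquad x_t\mid x_{t-1}\sim\mathcal N(\Phi x_{t-1},\,I-\Phi\Phi^T),\qquad 0<\|\Phi\|_{\rm op}<1,
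\end{equation}
where we leave out the independent case $\Phi=0$. We extend the chain to $t\in\mathbb Z$ when convenient. The matrix $\Phi$ is fixed and $M\to\infty$. Given $N$ particles per sensor, we run crossover splicing with $L=\lceil\log^2M\rceil$ and $m=\lfloor N/(2L)\rfloor$.

The densities $c_t$ are explicit, continuous and positive. The covariance of any stretch of the chain has norm at most $(1+\|\Phi\|_{\rm op})/(1-\|\Phi\|_{\rm op})$. Hence, for some constant $C$, the sum of $|x_t|^2$ over $L$ consecutive epochs is at most $CL$ with probability at least $1-e^{-L}$. So (R2) holds, and (R3) holds with $\mathcal C_t=\{|x|^2\le10C\}$.

\subsection{Linear Gaussian Sensors}\label{sec:lin}

Let $y_t=Gx_t+\xi_t$, where $G$ is fixed and the $\xi_t$ are independent Gaussian vectors with a fixed nonsingular covariance. For a finite nonempty $A\subset\mathbb Z$, define the standardized residuals before and after fusion,
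\[
U_A=\Big(\Cov(x_t\mid y_t)^{-1/2}\big(x_t-\E[x_t\mid y_t]\big)\Big)_{t\in A},\quad
V_A=\Cov(x_A\mid y_{\mathbb Z})^{-1/2}\big(x_A-\E[x_A\mid y_{\mathbb Z}]\big).
\]
The quadratic form $|U_A|^2-|V_A|^2$ is a weighted sum of at most $2n|A|$ independent $\chi^2_1$ variables. Let $\lambda_A\ge0$ be the largest weight, and set
\begin{equation}\label{eq:glin}
\gamma_{\rm lin}=\sup_A\frac{\lambda_A}{|A|}.
\end{equation}
Theorem~\ref{thm:lin} shows that $M^{\gamma_{\rm lin}+o(1)}$ particles are necessary for selection rules and sufficient for crossover splicing.

For a scalar state, let $v_0=\operatorname{Var}(x_t\mid y_t)$ and $v_1=\operatorname{Var}(x_t\mid y_{\mathbb Z})$. The two residuals at one epoch have correlation $\sqrt{v_1/v_0}$, which gives $\gamma_{\rm lin}\ge\lambda_{\{t\}}=\sqrt{1-v_1/v_0}$. Selection therefore needs polynomially many particles whenever fusion reduces the variance at all.

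\subsection{Arbitrary Sensors}\label{sec:arb}

The Fisher information about $x_t$ in $(x_{t-1},x_{t+1})$ is
\[
S=\Phi(I-\Phi^T\Phi)^{-1}\Phi^T+\Phi^T(I-\Phi\Phi^T)^{-1}\Phi .
\]
Let $s=\|S\|_{\rm op}$. The largest canonical correlation between $x_t$ and $(x_{t-1},x_{t+1})$ is $\rho=\sqrt{s/(1+s)}$. Define
\begin{equation}\label{eq:gstar}
\gamma_*=\begin{cases}2\rho\sqrt{1-\rho^2}=2\sqrt s/(1+s),&s\le1,\\ 1,&s>1.\end{cases}
\end{equation}
For a scalar chain with coefficient $\phi$ we have $s=2\phi^2/(1-\phi^2)$. Thus $\gamma_*\approx0.53$ at $\phi=0.2$, and $\gamma_*=1$ exactly when $|\phi|\ge1/\sqrt3$.

Theorem~\ref{thm:arb} shows that crossover splicing succeeds with $M^{\gamma_*+o(1)}$ particles, uniformly over all sensors. It also shows that this exponent is optimal in a wide class. A \emph{$Q$-query procedure} knows the motion model and the data. From each sensor $t$ it receives $N$ independent \emph{whole trajectories} with law $P(\bth\mid y_t)$. It may evaluate the likelihoods at $Q$ adaptively chosen points, and has no other information about the sensors. It may return any trajectory. For suitable $Q$ this class contains batch and sequential cross-pollination, with any ordering of the likelihoods and any resampling or perturbation steps.

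The hard sensors are ambiguous. A reading is compatible with two regions, one of which has far smaller prior probability than the other. The sensor's own particles miss the rare region. At a few epochs along the track, however, the neighboring observations make it plausible.

\section{Discussion}

Under (R1)--(R3), the cost of splicing is set by the density ratios on windows of logarithmic length. By \eqref{eq:oracle}, full knowledge of the likelihoods saves a selection rule at most logarithmic factors. For Gaussian motion the required particle count is at most $M^{1+o(1)}$ however sharp the sensors are, and \eqref{eq:gstar} gives its exact worst-case order.

The results have limits. We do not count the work that a sensor does to draw its particles. The error concerns the whole trajectory, and single-epoch marginals may be cheaper. The sensors that defeat a $Q$-query procedure depend on $M$, on $Q$ and on the procedure. The constant-velocity model in~\cite{miller} has singular noise and does not satisfy (R2), so our theorems do not cover it. We also leave open the case in which one estimate contains observations from many interleaved epochs.

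\appendix
\section{Theory}

We assume (R1)--(R3) throughout and set
\[
\delta_L=2Be^{-\beta L}+(1-\kappa^4)^{L/2}.
\]
We treat the crossover and the race first. We then prove \eqref{eq:oracle} and compute the two exponents.

\begin{lemma}\label{lem:cross}
Let $I$ and $I'$ overlap in $L\ge10$ epochs, as in the crossover step. Let $\nu$ be the law, given $D$, of the crossover of independent draws from $\pi_I$ and $\pi_{I'}$. Then $\E\|\nu-\pi_{I\cup I'}\|\le4\delta_L$.
\end{lemma}

\begin{proof}
Fix $D$ and write $\omega=(x^-,u,u',x^+)$. Use the reference measure $q_{I\setminus O}\otimes q_O\otimes q_O\otimes q_{I'\setminus O}$. By \eqref{eq:post}, the measures $\mu_0=\pi_I\otimes\pi_{I'}$ and $\mu_1=\pi_{I\cup I'}\otimes\pi_O$ have densities proportional to
\[
h_0(\omega)=c(x^-,u)\,c(u',x^+),\qquad h_1(\omega)=c(x^-,u,x^+)\,c(u').
\]
For a binary vector $e$, let $\tau_e$ exchange $u_t$ and $u'_t$ at those $t$ where $\sum_{k\le t}e_k$ is odd. This map preserves the reference measure. It exchanges the numerator and denominator of \eqref{eq:odds} where $e_t=1$, and changes neither where $e_t=0$.

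Put $P_\omega(e)=\prod_ta_t^{e_t}(1-a_t)^{1-e_t}$. If $e$ has odd sum, then $\tau_e$ fixes the first epoch of $O$ and exchanges the last. Hence $h_1(\tau_e\omega)=h_0(\omega)\prod_{t:e_t=1}a_t/(1-a_t)$, and so
\begin{equation}\label{eq:db}
h_0(\omega)P_\omega(e)=h_1(\tau_e\omega)P_{\tau_e\omega}(e).
\end{equation}
The $P_\omega$-probability of an odd sum is $(1-\Pi)/2$, where $\Pi(\omega)=\prod_t(1-2a_t)$. Let $\tilde\mu_i$ be the probability measure proportional to $(1-\Pi)\mu_i$. Summing \eqref{eq:db} over odd $e$ shows that the crossover move $\omega\mapsto\tau_e\omega$ takes $\tilde\mu_0$ exactly to $\tilde\mu_1$. Also,
\[
\|\tilde\mu_i-\mu_i\|=\frac{\mu_i(|\Pi-\mu_i(\Pi)|)}{2(1-\mu_i(\Pi))}\le2\mu_i(|\Pi|),
\]
where the inequality is direct if $\mu_i(|\Pi|)\le1/2$ and trivial otherwise. Therefore
\[
\|\nu-\pi_{I\cup I'}\|\le2\mu_0(|\Pi|)+2\mu_1(|\Pi|).
\]

Now average over $D$. Under either $\mu_i$, each of $u$ and $u'$ is a posterior draw given part of the data, so each has the prior law. By (R3), outside an event of probability $2Be^{-\beta L}$, at most $L/5$ epochs have $u_t$ or $u'_t$ outside $\mathcal C_t$. Then at least $L-1-2L/5\ge L/2$ steps have all four states inside. On such a step the ratio \eqref{eq:odds} lies in $[\kappa^4,\kappa^{-4}]$, so $|1-2a_t|\le1-\kappa^4$. Thus $\E\,\mu_i(|\Pi|)\le\delta_L$.
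\end{proof}

The crossover does not change $x^-$ or $x^+$. With uninformative sensors, the lemma therefore shows that the parts of the prior chain on either side of a gap of $L$ epochs are within $4\delta_L$ of independence. Induction gives the following fact.
\begin{itemize}
\item[(I)] For intervals separated by gaps of at least $L$ epochs, the joint law of their states and observations is within $4M\delta_L$ of the product of their separate laws.
\end{itemize}

For a window $W$, let $w_W=d\pi_W/dq_W$. For $A\subset W$, let $w_{W,A}(x_A)=\int w_W\,dq_{W\setminus A}$. Define
\[
\mathcal B_W(R)=\{x_W:\ w_{W,A}(x_A)>R^{|A|}\text{ for some nonempty }A\subset W\},
\]
\[
\eta_W(R)=\E\,\pi_W(\mathcal B_W(R)),\qquad H(R)=\sum_i\eta_{W_i}(R).
\]
By (R1), $\eta_W(R)$ is the probability that the true path lies in $\mathcal B_W(R)$.

\begin{lemma}\label{lem:race}
If $m\ge2L^2R$, then given $D$ the law of the output of the race on $W$ is within $2\pi_W(\mathcal B_W(R))+5(6/7)^L$ of $\pi_W$.
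\end{lemma}

\begin{proof}
Let $Z$ be the average of $w_W$ over the paths through a grid. It is a fixed multiple of the grid weight. Let $\chi$ be a path drawn from that grid, and let $P$ be the law of $(Z,\chi)$. Then $\E[Zf(\chi)]=\pi_W(f)$ for bounded $f$, and in particular $\E Z=1$.

Consider the race among infinitely many independent grids. The points $(T_i/Z_i,Z_i,\chi_i)$ form a Poisson process with intensity $dt\otimes zP(dz,d\chi)$. The smallest first coordinate is a standard exponential variable $E$. Its mark is independent of $E$ and has law $zP$, so the winning path has law $\pi_W$.

Given $E$ and the winning value $Z=z$, the number of grids that arrive before the winner is Poisson with mean at most $Ez$. Integrating over $E$, this number is at least $L$ with probability at most $(z/(1+z))^L$. Keeping only the first $L$ grids therefore changes the output with probability at most
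\begin{equation}\label{eq:trunc}
\E\Big[Z\Big(\frac Z{1+Z}\Big)^L\Big]\le(6/7)^L+\E[Z\one\{Z>6\}]\le(6/7)^L+2\,\E(Z-3)_+ .
\end{equation}

Let $\bar w=w_W\one_{\mathcal B_W(R)^c}$, and let $\bar Z$ be its grid average. Then $\E(Z-\bar Z)=\pi_W(\mathcal B_W(R))$. Moreover,
\begin{equation}\label{eq:spread}
\int\bar w\,dq_{W\setminus A}\le R^{|A|}\quad\text{for every $A\subset W$ and every $x_A$},
\end{equation}
because the integral is at most $w_{W,A}(x_A)$ and vanishes when that exceeds $R^{|A|}$.

Write $\E\bar Z^{k+1}$ as the expected product of $\bar w$ along $k+1$ independent uniform paths through the grid. Condition on the indices and states of the first $k$ paths. The last path reuses their indices on exactly the set of epochs $A$ with probability at most $(k/m)^{|A|}$. Its other states are fresh draws. By \eqref{eq:spread},
\[
\E\bar Z^{k+1}\le\E\bar Z^k\sum_{A\subset W}(kR/m)^{|A|}\le\E\bar Z^k\,e^{2LkR/m}\le\E\bar Z^k\,e^{k/L}.
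\]
Hence $\E(\bar Z-3)_+\le3^{-L}\E\bar Z^{L+1}\le3^{-L}e^{(L+1)/2}\le2(6/7)^L$. Substituting $(Z-3)_+\le(Z-\bar Z)+(\bar Z-3)_+$ into \eqref{eq:trunc} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:both}
\textup{(a)} If $m\ge2L^2R$, crossover splicing has $\err\le2H(R)+M\big(4\delta_L+5(6/7)^L\big)$.

\textup{(b)} For every $N$, $\ \varepsilon^*(N)\ge\frac19\min\{H(32LN),3\}-4M\delta_L$.
\end{lemma}

\begin{proof}
(a) Given $D$, the races are independent because they use different particles. Replace their outputs by exact draws using Lemma~\ref{lem:race}, and apply Lemma~\ref{lem:cross} at each join. Markov kernels do not increase total variation distance, so the errors add.

(b) Let $R=32LN$, and fix a selection rule. The particles offer $N^{|A|}$ candidates for $\hat x_A$, each with law $q_A$ given $D$. Thus
\[
\Prob\big(w_{W,A}(\hat x_A)>R^{|A|}\mid D\big)\le N^{|A|}q_A\big(w_{W,A}>R^{|A|}\big)\le(N/R)^{|A|}\pi_W(\mathcal B_W(R)).
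\]
Summing over nonempty $A\subset W$ and averaging over $D$ gives
\begin{equation}\label{eq:miss}
\Prob\big(\hat x_W\in\mathcal B_W(R)\big)\le(e^{1/16}-1)\,\eta_W(R)\le0.07\,\eta_W(R).
\end{equation}

One residue class of window indices modulo $3$ carries at least a third of $H(R)$. Since each $\eta_W\le1$, this class has a subfamily whose sum $H'$ satisfies $\min\{H(R)/3,1\}\le H'\le2$. Its windows are separated by gaps of at least $L$ epochs, and $\mathcal B_W(R)$ depends only on $y_W$.

Consider the event that a path lies in $\mathcal B_W(R)$ for some window of the subfamily. By (I), the true path does so with probability at least $1-e^{-H'}-4M\delta_L\ge0.43H'-4M\delta_L$. By \eqref{eq:miss}, the output does so with probability at most $0.07H'$. The difference is at least $H'/3-4M\delta_L$, and it is a lower bound on $\err$.
\end{proof}

\begin{theorem}\label{thm:oracle}
Assume \textup{(R1)--(R3)}. There are $C_0,c_0>0$, depending only on $\kappa,B,\beta$, with the following property. For all likelihoods, all $N\ge1$ and all $10\le L<M$, crossover splicing with $m=64L^3N$ uses at most $128L^4N$ particles per sensor and satisfies
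\[
\err\le18\,\varepsilon^*(N)+C_0Me^{-c_0L}.
\]
\end{theorem}

\begin{proof}
Take $R=32LN$. Since $\err\le1$, Lemma~\ref{lem:both}(a) remains true with $\min\{H(R),3\}$ in place of $H(R)$. Lemma~\ref{lem:both}(b) then gives $\err\le18\varepsilon^*(N)+M(76\delta_L+5(6/7)^L)$.
\end{proof}

From here on the motion model is \eqref{eq:ar} and $L=\lceil\log^2M\rceil$, so the additive terms in Lemma~\ref{lem:both} tend to zero. We will use one monotonicity property. For a $\sigma$-field $\mathcal F\supset\sigma(y_A)$, let $w^{\mathcal F}$ be the density of $P(x_A\in\cdot\mid\mathcal F)$ with respect to $q_A$. If $\mathcal F\subset\mathcal F'$ and both densities exist, then $w^{\mathcal F}(x)=\E[w^{\mathcal F'}(x)\mid\mathcal F]$. For $u>0$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\,w^{\mathcal F}(x_A)^u=\E\!\int(w^{\mathcal F})^{1+u}dq_A\le\E\!\int(w^{\mathcal F'})^{1+u}dq_A=\E\,w^{\mathcal F'}(x_A)^u .
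\end{equation}

\begin{theorem}\label{thm:lin}
Assume \textup{(R1)}, the motion model \eqref{eq:ar}, and the sensors of Section~\ref{sec:lin}. Fix $\delta>0$. If $N\ge M^{\gamma_{\rm lin}+\delta}$, the error of crossover splicing tends to $0$. If $1\le N\le M^{\gamma_{\rm lin}-\delta}$, then $\liminf\varepsilon^*(N)\ge1/3$.
\end{theorem}

\begin{proof}
Write $\gamma=\gamma_{\rm lin}$, and let $w_A$ be the density ratio for $\mathcal F'=\sigma(y_{\mathbb Z})$. Then
\[
\log w_A(x_A)=b_A+\tfrac12\big(|U_A|^2-|V_A|^2\big),\qquad b_A=\tfrac12\log\frac{\prod_{t\in A}\det\Cov(x_t\mid y_t)}{\det\Cov(x_A\mid y_{\mathbb Z})}.
\]
The posterior precision operator is block tridiagonal and bounded, so $b_A\le C|A|$. The autocovariances of the residuals in $U_A$ decay geometrically, so $\lambda_A\le\|\Cov(U_A)\|_{\rm op}\le\Lambda$ for a constant $\Lambda$.

For the upper bound, take $R=M^{\gamma+\delta/2}$ and $u_A=1/\min\{(\gamma+\delta/4)|A|,\,2\Lambda\}$. The numbers $u_A$ are bounded, and the products $u_A\lambda_A$ are bounded by a constant below $1$. The $\chi^2$ moment generating function gives $\E\,w_A(x_A)^{u_A}\le C^{|A|}$. By \eqref{eq:jensen} and Markov's inequality, there is $\alpha>0$ with
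\[
\eta_W(R)\le\sum_{\emptyset\ne A\subset W}C^{|A|}R^{-u_A|A|}\le\sum_{k\ge1}(2LC)^kM^{-\max\{1+\alpha,\,\alpha k\}}=o(1/M).
\]
Thus $H(R)\to0$. Since $m\ge2L^2R$ for large $M$, Lemma~\ref{lem:both}(a) applies.

For the lower bound we have $\gamma\ge\delta$. Choose $A$ with $\lambda_A/|A|>\gamma-\delta/2$, and translate it to the middle of a full window $W$. As $L\to\infty$, the conditional mean of $x_A$ given $y_W$ converges in mean square to that given $y_{\mathbb Z}$. Hence the constant and the weights in the quadratic form $\log w_{W,A}(x_A)$ converge to those of $\log w_A(x_A)$. With $R=M^{\gamma-3\delta/4}$, the tail of the leading $\chi^2_1$ term gives
\[
\eta_W(R)\ge R^{-|A|/\lambda_A-o(1)}\ge M^{-1+\alpha'}
\]
for some $\alpha'>0$ and large $M$. There are about $M/L$ full windows, so $H(R)\to\infty$. Finally $32LN\le R$ for large $M$ and $H$ is nonincreasing, so Lemma~\ref{lem:both}(b) applies.
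\end{proof}

For arbitrary sensors we need a moment bound that is uniform in the likelihood. Let $r$ be the density of $P(x_t\in\cdot\mid x_{t-1},x_{t+1},y_t)$ with respect to $q_t$, evaluated at the true $x_t$.

\begin{lemma}\label{lem:moment}
For $0<\lambda<1/\gamma_*$ there is a constant $C(\lambda,\Phi)$ such that $\E\,r^\lambda\le C(\lambda,\Phi)$ for every sensor.
\end{lemma}

\begin{proof}
Constants $C$ below do not depend on the sensor. Given $x_t$, the two neighbors form a linear Gaussian observation with information $S$. Therefore
\[
\frac1r=\int\exp\Big(\langle x-x_t,\zeta\rangle-\tfrac12(x-x_t)^TS(x-x_t)\Big)\,q_t(dx),
\]
where the score $\zeta\sim\mathcal N(0,S)$ is independent of $(x_t,y_t)$. Tile $\mathbb R^n$ by the cubes $F_a=a+[0,1)^n$, $a\in\mathbb Z^n$. If $x_t\in F_a$, restricting the integral to any cube $F_b$ gives
\begin{equation}\label{eq:cube}
r\le q_t(F_b)^{-1}\exp\Big(\langle a-b,\zeta\rangle+\tfrac s2|a-b|^2+C(1+|\zeta|+|a-b|)\Big).
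\end{equation}
Since $\sum_be^{-|b|}<\infty$, we can choose $b^*=b^*(y_t)$ with $q_t(F_{b^*})\ge e^{-|b^*|}/C$. We have $\E\,q_t(F_b)=p_t(F_b)$, so Markov's inequality gives $\Prob(b^*=b)\le Ce^{|b|}p_t(F_b)$.

Let $0<u<1$ and $v\ge0$. Bound $r^u$ by \eqref{eq:cube} with $b=a$, and bound $r^v$ by \eqref{eq:cube} with $b=b^*$. Integrating over $\zeta$, and then over $x_t$ given $y_t$, we obtain
\[
\E\,r^{u+v}\le\sum_{a,b}\E\big[q_t(F_a)^{1-u}\one\{b^*=b\}\big]\exp\Big(\tfrac12sv(1+v)|a-b|^2+C(1+|a|+|b|)\Big).
\]
By H\"older's inequality the expectation in the sum is at most $p_t(F_a)^{1-u}\,\Prob(b^*=b)^u$. Using $p_t(F_a)\le e^{-|a|^2/2+C|a|}$, we get
\[
\E\,r^{u+v}\le\sum_{a,b}\exp\Big(-\tfrac12\big[(1-u)|a|^2+u|b|^2-sv(1+v)|a-b|^2\big]+C(1+|a|+|b|)\Big).
\]
The Cauchy--Schwarz inequality gives $u(1-u)|a-b|^2\le(1-u)|a|^2+u|b|^2$. The sum therefore converges whenever
\[
sv(1+v)<u(1-u).
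\]
If $s\ge1$, take $v=0$ and let $u\uparrow1$. If $s<1$, equality holds at $u=(1+\sqrt s)/2$ and $v=(1/\sqrt s-1)/2$, where $u+v=(1+s)/(2\sqrt s)$, and we take $v$ slightly smaller. In both cases $u+v$ can be made arbitrarily close to $1/\gamma_*$. Lower moments follow from Jensen's inequality.
\end{proof}

\begin{theorem}\label{thm:arb}
Assume \textup{(R1)} and the motion model \eqref{eq:ar}, and fix $0<\delta<\gamma_*$.
\begin{enumerate}
\item[\textup{(a)}] If $N\ge M^{\gamma_*+\delta}$, the error of crossover splicing tends to $0$, uniformly over all sensors.
\item[\textup{(b)}] Let $N\le M^{\gamma_*-\delta}$, and let $Q=Q(M)$ be any finite number. For every sequence of $Q$-query procedures there is a sequence of sensor systems on which the error tends to $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The states form a Markov chain under $\pi_W$. Hence $w_{W,A}(x_A)$ is the product over $t\in A$ of the factors
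\[
\frac{dP(x_t\in\cdot\mid x_{t'},y_W)}{dq_t}(x_t),
\]
where $t'$ is the predecessor of $t$ in $A$ and is omitted for the first element. As $A$ varies, at most $(2L)^2$ different factors occur. Apply \eqref{eq:jensen} with $\mathcal F'$ generated by the data and all states other than $x_t$. It shows that each factor has $\lambda$th moment at most $\E\,r^\lambda$.

A path in $\mathcal B_W(R)$ has some factor above $R$. By Lemma~\ref{lem:moment}, $H(R)\le CML^2R^{-\lambda}$ for any fixed $\lambda<1/\gamma_*$. Take $R=M^{\gamma_*+\delta/2}$ and $\lambda>1/(\gamma_*+\delta/2)$, and apply Lemma~\ref{lem:both}(a).

(b) \emph{The sensors.} At odd epochs let $y_t=x_t+\sigma\xi_t$, with $\xi_t$ standard normal. For even $t<M$, let $X_t=X(x_t)$ and $Y_t=Y(y_{t-1},y_{t+1})$ be the leading pair of canonical variates. They are standard normal, with a correlation that we write as $\sin\varphi$, $\varphi\in(0,\pi/2)$. This correlation is continuous in $\sigma$. It tends to $\rho$ as $\sigma\to0$ and to $0$ as $\sigma\to\infty$. We can therefore fix $\sigma>0$ with $\sin2\varphi>\gamma_*-\delta/2$.

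Put $\epsilon=\delta/8$ and $h=\sqrt{(1-\epsilon)\log M}$, and define
\[
J=[h,h+1],\qquad J^\pm=h(\sin\varphi\pm\cos\varphi)+[0,1].
\]
The intervals $J^\pm$ are disjoint for large $M$. The normal densities give, for both signs,
\begin{equation}\label{eq:probs}
\Prob(X_t\in J^\pm,\,Y_t\in J)=M^{-1+\epsilon+o(1)},\qquad
\varrho:=\frac{\Prob(X_t\in J^+)}{\Prob(X_t\in J^-)}=M^{-(1-\epsilon)\sin2\varphi+o(1)}.
\end{equation}

Split each of $J^\pm$ into $K$ intervals $J^\pm_1,\ldots,J^\pm_K$ of equal prior probability, with $K$ to be chosen. For each even $t$, take an independent uniform permutation $\psi_t$ of $\{1,\ldots,K\}$. The sensor reports $y_t=i$ if $X(x_t)\in J^-_i\cup J^+_{\psi_t(i)}$, and $y_t=0$ if $X(x_t)\notin J^-\cup J^+$. When $y_t\ne0$, we call $J^+_{\psi_t(y_t)}$ the \emph{rare interval} at $t$.

Say that a trajectory \emph{hits at $t$} if $y_t\ne0$, $Y_t\in J$, and $X$ maps its $t$th state into the rare interval. We compare the chance of a hit for $\bth$ and for $\hat\bth$, averaging over the permutations.

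\emph{The true trajectory.} It hits at $t$ whenever $X_t\in J^+$ and $Y_t\in J$. This event involves only the epochs $t-1,t,t+1$. For large $M$ we can choose at least $M/(2L)$ such triples separated by gaps of at least $L$ epochs. By (I) and \eqref{eq:probs}, the probability of some hit tends to $1$.

\emph{The output.} Fix an even $t<M$. Let $\mathcal G$ be generated by the data, the states and permutations at the other epochs, the other sensors' particles, and the procedure's random seed. We first show that $\mathcal G$ says little about the rare interval at $t$.

If $X_t\in J^-$, the index $\psi_t(y_t)$ is uniform given $\mathcal G$. If $X_t\in J^+$, the label $y_t$ is uniform and independent of the states, and the rare interval is the one containing $X_t$. So on $\{y_t\ne0\}$, each value of the index has conditional probability given $\mathcal G$ at most
\[
\alpha_K=\max_k\Prob\big(X_t\in J^+_k\mid x_{t-1},x_{t+1},\,X_t\in J^+\big),
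\]
which is at least $1/K$. The law of $X_t$ given its neighbors is a nondegenerate Gaussian. By dominated convergence, $\E\alpha_K\to0$ as $K\to\infty$. Choose $K$ with $(Q+1)\E\alpha_K\le M^{-2}$.

Given $y_t=i\ne0$, each trajectory supplied by sensor $t$ can be generated with an independent coin. With probability $\varrho/(1+\varrho)$ it comes from the prior conditioned on the rare interval. Otherwise it comes from the prior conditioned on $J^-_i$.

Couple the procedure with a modified run in which all these trajectories are of the second kind, and in which queries to $g_t$ are answered by $\one\{X(x)\in J_i^-\}$. We stop the modified run if it tries to exceed $Q$ queries. Given $\mathcal G$, this run is independent of the rare interval. The probability that one of its queries to $g_t$, or its output at $t$, falls in the rare interval is therefore at most $(Q+1)\E\alpha_K$. If this does not happen and no coin selects the rare interval, the two runs agree and there is no hit at $t$. Hence
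\[
\Prob(\hat\bth\text{ hits at }t)\le\Prob(y_t\ne0,\,Y_t\in J)\,N\varrho+M^{-2}.
\]
Sum over $t$ and use \eqref{eq:probs}. The probability of some hit is at most
\[
M^{\epsilon+\gamma_*-\delta-(1-\epsilon)\sin2\varphi+o(1)}+M^{-1}\le M^{-\delta/4+o(1)}+M^{-1}\longrightarrow0 .
\]

Averaged over the permutations, the two probabilities of a hit differ by $1-o(1)$. Some fixed choice of permutations achieves at least this difference. For those sensors a hit is an event determined by the data and the trajectory, so $\err\ge1-o(1)$.
\end{proof}

The permutations serve only to defeat likelihood queries and newly generated states. A selection rule can enter the rare interval only if a particle of sensor $t$ lies there. For selection rules the same proof therefore works with $K=1$, that is, with known binary sensors at the even epochs.

\section{Pseudo-code}\label{sec:code}

\begin{algorithm}[H]
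\caption{Crossover Splicing}
\begin{algorithmic}
\STATE \textbf{Input:} $2Lm$ particles from each $q_t$, and the functions $c_t$.
\STATE \textbf{Race:}
\FOR{each window $W_i$}
\STATE Form $L$ grids on $W_i$, each with $m$ unused particles per epoch.
\STATE Compute the grid weights $Z_1,\ldots,Z_L$ by the forward recursion.
\STATE Draw Poisson arrival times $T_1<\cdots<T_L$ and keep the grid minimizing $T_k/Z_k$.
\STATE Draw a path $\chi_i$ through that grid by backward sampling.
\ENDFOR
\STATE \textbf{Crossover:} Set $\hat\bth=\chi_1$.
\FOR{$i=2,\ldots,\lceil M/L\rceil-1$}
\STATE Compute the $a_t$ of \eqref{eq:odds} on the overlap of $\hat\bth$ and $\chi_i$.
\STATE Draw the $e_t$ conditioned on an odd sum, by a two-state recursion on the parity.
\STATE Replace $\hat\bth$ by the joined path.
\ENDFOR
\STATE \textbf{Output:} $\hat\bth$.
\end{algorithmic}
\end{algorithm}

\begin{thebibliography}{99}
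\bibitem{chatterjee} S.~Chatterjee and P.~Diaconis, \emph{The sample size required in importance sampling}, Ann. Appl. Probab., 28 (2018).
\bibitem{corenflos} A.~Corenflos, N.~Chopin, and S.~S\"arkk\"a, \emph{De-sequentialized Monte Carlo: a parallel-in-time particle smoother}, J. Mach. Learn. Res., 23 (2022).
\bibitem{ers} G.~Deligiannidis, A.~Doucet, and S.~Rubenthaler, \emph{Ensemble rejection sampling}, arXiv:2001.09188, 2020.
\bibitem{douc} R.~Douc, G.~Fort, E.~Moulines, and P.~Priouret, \emph{Forgetting the initial distribution for hidden Markov models}, Stochastic Process. Appl., 119 (2009).
\bibitem{fknp} K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park, \emph{Thresholds versus fractional expectation-thresholds}, Ann. of Math., 194 (2021).
\bibitem{golowich} N.~Golowich, F.~Chen, D.~Rohatgi, R.~Singhal, C.~Domingo-Enrich, D.~J. Foster, and A.~Krishnamurthy, \emph{Reject, resample, repeat: understanding parallel reasoning in language model inference}, arXiv:2603.07887, 2026.
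\bibitem{karjalainen} J.~Karjalainen, A.~Lee, S.~S. Singh, and M.~Vihola, \emph{Mixing time of the conditional backward sampling particle filter}, arXiv:2312.17572, 2023.
\bibitem{kuntz} J.~Kuntz, F.~R. Crucinio, and A.~M. Johansen, \emph{Product-form estimators: exploiting independence to scale up Monte Carlo}, arXiv:2102.11575, 2021.
\bibitem{li} C.~T. Li and V.~Anantharam, \emph{A unified framework for one-shot achievability via the Poisson matching lemma}, IEEE Trans. Inform. Theory, 67 (2021).
\bibitem{liang} F.~Liang and W.~H. Wong, \emph{Real-parameter evolutionary Monte Carlo with applications to Bayesian mixture models}, J. Amer. Statist. Assoc., 96 (2001).
\bibitem{lin} M.~T. Lin, J.~L. Zhang, Q.~Cheng, and R.~Chen, \emph{Independent particle filters}, J. Amer. Statist. Assoc., 100 (2005).
\bibitem{maddison} C.~J. Maddison, \emph{A Poisson process model for Monte Carlo}, in Perturbations, Optimization, and Statistics, MIT Press, 2016.
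\bibitem{miller} C.~Miller, M.~D. Schneider, J.~N. Corcoran, and J.~Bernstein, \emph{Bayesian fusion of data partitioned particle estimates}, arXiv:2010.13921, 2020.
\bibitem{neal} R.~M. Neal, \emph{Markov chain sampling for non-linear state space models using embedded hidden Markov models}, arXiv:math/0305039, 2003.
\bibitem{sheffield} S.~Sheffield, \emph{Random surfaces}, Ast\'erisque, 304 (2005).
\end{thebibliography}

\end{document}
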